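\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{The RFA-madogram is the largest heterogeneity\\ that a covariate can reveal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regional frequency analysis (RFA) pools sites whose precipitation maxima have the same distribution up to a scale factor. Two sites can meet this condition and still violate it within every weather pattern. We ask how much heterogeneity a covariate, observed or not, can reveal. The answer is exactly the RFA-madogram, a dissimilarity that was introduced in order to do without covariates. For every joint distribution, it equals the maximum, over all classifications of the years, of a weighted sum of within-class P--P areas. Two explicit classes attain the maximum, and no other classification does when the density is positive.

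We deduce that the square root of the RFA-madogram is a distance under arbitrary margins and dependence. No larger power has this property, and no strictly increasing transform is a variogram in general. The identity and the triangle inequality hold exactly in finite samples, which gives a guarantee for clustering around medoids. For max-stable pairs with Fr\'echet margins, we also determine when the optimal normalising constant is the true scale ratio, and we give its largest possible bias.
\end{abstract}

\section{Introduction}\label{sec:intro}

Precipitation records are short compared with the return periods needed in climate risk studies. Regional frequency analysis (RFA) compensates by pooling sites \citep{dalrymple,hosking}. Let the positive random variables (r.v.) $Y_1$ and $Y_2$ be the annual maxima at two sites, with cumulative distribution functions (cdf) $F_1$ and $F_2$. The sites are called homogeneous when, for some $\lambda>0$,
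\begin{equation}\label{eq:homog}
Y_2\overset{\mathrm d}{=}\lambda Y_1 .
\end{equation}

Condition \eqref{eq:homog} mixes all years together, although heavy rainfall has several physical origins. For this reason, some regional models first sort the observations by season or weather pattern \citep{garavaglia,evin}. Homogeneity need not survive this step. One site may be the wetter under westerly flow and the other under easterly flow, with the two effects cancelling in \eqref{eq:homog}. Examining a few candidate covariates does not exclude such a cancellation, since the relevant one may not have been recorded.

A second family of methods groups sites by their dependence. \citet{bernard} and \citet{saunders} used the F-madogram of \citet{cooley}, defined for continuous margins by $d=\frac12\EE|F_1(Y_1)-F_2(Y_2)|$. To account for \eqref{eq:homog} as well, \citet{legall} introduced the RFA-madogram
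\begin{equation}\label{eq:D}
D(c,Y_1,Y_2)=\tfrac12\,\EE|T|,\qquad T=F_2(cY_1)-F_1(Y_2/c),\qquad c>0 .
\end{equation}
They clustered climate model grid points by applying the partitioning around medoids (\texttt{PAM}) algorithm \citep{kaufman} to $D^*=\inf_c D(c)$. They showed that $D(\lambda)=d$ under \eqref{eq:homog}, and they bounded $|D(c)-d|$ by a marginal discrepancy. For the logistic model with homogeneous Fr\'echet margins, they found that the minimiser $c^*$ is $\lambda$. They left open what becomes of the triangle inequality for heterogeneous sites.

The RFA-madogram uses no covariate, and it is natural to wonder what this costs. If $D(c)$ is small, could some classification of the years still show the two sites to be very different? We prove that it could not, and that $D(c)$ is precisely the heterogeneity revealed by the least favourable classification.

The ingredients of this identity are classical. The two terms of $T$ are placements \citep{orban}, and their difference gives the linear part of the paired Mann--Whitney statistic \citep{munzel}. Sums of within-class rank statistics go back to \citet{elteren}. \citet{lee} maximised test statistics over subgroups built from a given list of covariates. For equal margins, the formula for our two optimal classes is a continuous relative of known expressions of Spearman's footrule \citep{diaconis} as a count of overlapping arcs or as an area \citep{clarke,guay}. To our knowledge, the maximisation over all covariates has not been considered before, even for the F-madogram.

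The work is organised as follows. Section~\ref{sec:main} states the identity and examines the constant $c^*$ for generalised extreme value (GEV) pairs. Section~\ref{sec:geom} uses the identity to settle the triangle inequality. Finite samples are treated in Section~\ref{sec:sample}, and Section~\ref{sec:concl} gives a short discussion. Proofs are in the Appendix.

\section{Joint treatment of covariates and homogeneity}\label{sec:main}

\subsection{RFA-madogram as a worst case}

We allow atoms, so that empirical distributions are covered. In \eqref{eq:D}, each cdf $F$ is then replaced by its mid-version $\widetilde F(x)=\{F(x-)+F(x)\}/2$. Nothing changes for continuous margins.

We use two standard measures of the departure from $Y_2\overset{\mathrm d}{=}cY_1$. The first is the Mann--Whitney effect \citep[see e.g.][]{cliff},
\[
\delta(c)=\PP(cY_1>Y_2')-\PP(cY_1<Y_2'),
\]
where $Y_2'$ has cdf $F_2$ and is independent of $Y_1$. The second is the area $A(c)$ between the diagonal and the P--P curve $x\mapsto(F_1(x/c),F_2(x))$, with jumps filled by straight segments \citep[see e.g.][]{schmid}. For continuous margins,
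\[
A(c)=\EE\,|F_2(cY_1)-F_1(Y_1)| .
\]
The area vanishes if and only if $Y_2\overset{\mathrm d}{=}cY_1$. Both measures depend on the margins alone.

A \emph{covariate} is any r.v.\ $Z$ with finitely many values, defined on the same probability space as $(Y_1,Y_2)$. We write $p_k=\PP(Z=k)$ and ignore classes of probability zero. The quantities $\delta_k(c)$, $A_k(c)$ and $D_k(c)$ are computed from the conditional law given $Z=k$, and hence with the conditional cdfs.

Rank comparisons involve two years, so we weight class $k$ by the probability $p_k^2$ that two independent years both belong to it. The weights $p_k$ would give no information: whenever $\PP(Y_2=cY_1)=0$, cutting the plane into small rectangles brings $\sum_kp_kA_k(c)$ arbitrarily close to its upper bound $1/2$.

\begin{theorem}\label{thm:main}
Let $(Y_1,Y_2)$ be any pair of positive r.v.\ and let $c>0$.
\begin{itemize}
\item[a)] Every covariate satisfies
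\begin{equation}\label{eq:chain}
\frac12\sum_kp_k^2|\delta_k(c)|\;\le\;\sum_kp_k^2A_k(c)\;\le\;\sum_kp_k^2D_k(c)\;\le\;D(c).
\end{equation}
\item[b)] Given $T\ge0$, the r.v.\ $cY_1$ is stochastically at least as large as $Y_2$. Given $T<0$, the order is reversed. For $Z=\II(T\ge0)$, the four terms of \eqref{eq:chain} are equal. In particular,
\begin{equation}\label{eq:main}
D(c)=\max_Z\sum_kp_k^2A_k(c)=\frac12\max_Z\sum_kp_k^2|\delta_k(c)| .
\end{equation}
\item[c)] If $(Y_1,Y_2)$ has a positive density on $(0,\infty)^2$, then $\II(T\ge0)$ is the only maximiser in either problem of \eqref{eq:main}, up to null sets and relabelling.
\end{itemize}
\end{theorem}

Each term on the right of \eqref{eq:main} compares two margins and nothing else. Dependence enters only by limiting how far conditioning can pull these margins apart. For example, two homogeneous and independent sites with continuous margins have $A(\lambda)=0$ and $D(\lambda)=1/6$. The optimal classes are $\{\lambda Y_1\ge Y_2\}$ and its complement. Each has $p_k=1/2$ and $A_k(\lambda)=1/3$, and the weighted sum is $1/6$.

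The last inequality in \eqref{eq:chain} concerns mixtures of joint laws. It applies, for instance, when the runs of several climate models are pooled. It also characterises the RFA-madogram. By part b), $D(c)$ is the smallest functional $\Gamma$ of the joint law that dominates $A(c)$ and satisfies $\Gamma(\sum_kp_kP_k)\ge\sum_kp_k^2\Gamma(P_k)$ for all finite mixtures.

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[a)] Every covariate satisfies
\begin{equation}\label{eq:kolm}
\sum_k\sup_x\bigl|\PP(Y_2>x,\,Z=k)-\PP(cY_1>x,\,Z=k)\bigr|^2\le2D(c).
\end{equation}
\item[b)] Let $\mathcal G$ be the $\sigma$-field generated by any collection of explanatory variables. Among $\mathcal G$-measurable covariates with values in $\{0,1\}$, the largest contrast is
\[
\max_Z\tfrac12\{p_1^2\delta_1(c)-p_0^2\delta_0(c)\}=\tfrac12\,\EE\bigl|\EE(T\mid\mathcal G)\bigr| ,
\]
and it is attained by $Z=\II\{\EE(T\mid\mathcal G)\ge0\}$.
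\item[c)] For continuous margins, $\{d+A(c)\}/3\le D(c)\le d+A(c)$.
\end{itemize}
\end{corollary}

Part a) bounds the error made on exceedance probabilities when one site stands in for the other, simultaneously for all thresholds and all classes. Part b) reduces the search for the two most contrasted weather patterns to a regression of $T$. In part c), the upper bound is due to \citet{legall}. The lower bound shows that a small RFA-madogram forces both strong dependence and near homogeneity.

\subsection{Normalising constant for bivariate GEVs}

By \eqref{eq:main}, $c^*$ is a minimax choice: it minimises the heterogeneity left by the least favourable covariate. We now compare it with the scale ratio $\lambda$.

A max-stable pair has copula $C(u,v)=\exp\{-\ell(-\log u,-\log v)\}$. The function $\ell$ is convex, homogeneous of order one and $1$-Lipschitz in each argument, and $\max(x,y)\le\ell(x,y)\le x+y$. The map $w\mapsto\ell(1-w,w)$ on $[0,1]$ is its Pickands function.

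\begin{proposition}\label{prop:gev}
\begin{itemize}
\item[a)] Suppose that the margins are continuous and that the copula satisfies
\begin{equation}\label{eq:schur}
C(u,v)\le C\Bigl(\frac{u+v}2,\frac{u+v}2\Bigr),\qquad u,v\in[0,1].
\end{equation}
Then $D(c)\ge d$ for all $c$. If \eqref{eq:schur} is strict for $u\ne v$, then $D(c)=d$ if and only if $Y_2\overset{\mathrm d}{=}cY_1$. The strict condition holds for every max-stable copula whose Pickands function is minimal at $1/2$.
\item[b)] Let $(Y_1,Y_2)$ be max-stable with $F_i(x)=\exp\{-(x/\sigma_i)^{-1/\xi}\}$, $\xi>0$, and put $\lambda=\sigma_2/\sigma_1$. Then $\lambda$ minimises $D$ if and only if the Pickands function is minimal at $1/2$. In all cases, every minimiser satisfies
\[
2^{-\xi/2}\le c^*/\lambda\le2^{\xi/2},
\]
and both bounds are attained.
\end{itemize}
\end{proposition}

Condition \eqref{eq:schur} is known as weak Schur-concavity \citep{durante}. Part a) extends the logistic computation of \citet{legall} to all exchangeable max-stable copulas and all continuous margins. Part b) shows that some condition on the copula is needed, since equal margins alone do not imply $c^*=1$. The bias is nevertheless below $3.6\%$ for $\xi=0.1$. In the setting of part b), the least favourable covariate is a threshold on the ratio of the two maxima, because $\{T\ge0\}=\{Y_2/Y_1\le c^2/\lambda\}$.

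\section{RFA-madogram geometry}\label{sec:geom}

In \eqref{eq:D}, the transformation applied to a site changes with the site to which it is compared. The triangle inequality of $L^1$ is therefore of no direct use. Theorem~\ref{thm:main} removes this obstacle. The covariate that is optimal for one pair can be applied to the two other pairs, and this leaves an inequality between margins only.

\begin{theorem}\label{thm:metric}
\begin{itemize}
\item[a)] For any positive r.v.\ $Y_1,Y_2,Y_3$ on a common probability space and any $c,c'>0$,
\begin{equation}\label{eq:triangle}
\sqrt{D(cc',Y_1,Y_3)}\le\sqrt{D(c,Y_1,Y_2)}+\sqrt{D(c',Y_2,Y_3)} .
\end{equation}
Moreover, $D^*(Y_1,Y_2)=0$ if and only if $Y_2/Y_1$ is almost surely constant. Hence $\sqrt{D^*}$ is a distance between positive r.v.\ taken up to a scale factor.
\item[b)] There are positive, absolutely continuous r.v.\ $Y(t)$, $0\le t\le1/2$, such that
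\[
D^*\{Y(s),Y(t)\}=(t-s)^2/2 .
\]
Hence, for $\beta>0$, the power $(D^*)^\beta$ always satisfies the triangle inequality if and only if $\beta\le1/2$.
\item[c)] Let $\varphi$ be strictly increasing with $\varphi(0)=0$. There are positive, absolutely continuous r.v.\ $Y_1,\dots,Y_N$ and weights $w_i$ with sum zero such that
\[
\sum_{i,j}w_iw_j\,\varphi\{D^*(Y_i,Y_j)\}>0 .
\]
\end{itemize}
\end{theorem}

Thus $D^*$ itself can violate the triangle inequality, by a factor of two and no more. Part c) marks a second difference from the F-madogram. Like any ordinary madogram, the latter is conditionally negative semidefinite and is therefore a variogram \citep[see][]{emery}. No strictly increasing transform of $D^*$ has this property in general. In particular, the distance $\sqrt{D^*}$ does not come from an embedding in a Hilbert space.

\section{RFA-madogram in finite samples}\label{sec:sample}

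Suppose that the sites are observed over the same $n$ years. Applying \eqref{eq:D} to the empirical distribution gives values $\widehat T_1,\dots,\widehat T_n$ and
\[
\widehat D_n(c)=\frac1{2n}\sum_{i=1}^n|\widehat T_i|,\qquad \widehat D_n^*=\min_{c>0}\widehat D_n(c).
\]
This is the estimator of \citet{legall}, apart from the factor $1/2$ and the use of mid-ranks at the finitely many $c$ that create ties between sites. For a set $I$ of years, the centred Mann--Whitney statistic is
\[
\mathrm{MW}_c(I)=\sum_{i,j\in I}\sgn(cY_{1,i}-Y_{2,j}).
\]
Theorems~\ref{thm:main} and~\ref{thm:metric}, applied to the uniform probability on the years, give the following result. No independence or stationarity in time is required.

\begin{corollary}\label{cor:sample}
For every sample and every $c>0$,
\[
2n^2\widehat D_n(c)=\max\sum_k|\mathrm{MW}_c(I_k)| ,
\]
where the maximum is over all partitions $(I_k)$ of the years. It is attained by $\{i:\widehat T_i\ge0\}$ and its complement. Moreover, $(\widehat D_n^*)^{1/2}$ is a distance on any set of sites whose series are pairwise non-proportional.
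\end{corollary}

A maximum over all partitions of the years is thus found by sorting, in $O(n\log n)$ operations. As an example, take $cY_1=(1,4,6,7)$ and $Y_2=(5,2,8,3)$. The Mann--Whitney statistic of the whole sample is zero, while $n\widehat T=(-2,1,-1,2)$ and $2n^2\widehat D_n(c)=6$. The classes $\{2,4\}$ and $\{1,3\}$ have statistics $4$ and $-2$.

Corollary~\ref{cor:sample} also provides a guarantee for the clustering step. The \texttt{PAM} algorithm stops when no exchange of one medoid lowers the total dissimilarity between the sites and their nearest medoids. \citet[Theorem~3.2]{gupta} proved that, when the dissimilarity is the square of a distance, the square root of this total is then at most $9$ times its global minimum. For the sites of Corollary~\ref{cor:sample}, the total reached with $\widehat D_n^*$ is therefore at most $81$ times the optimum. This constant is crude, but it does not depend on the data or on the numbers of sites and clusters.

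\section{Conclusion}\label{sec:concl}

The RFA-madogram was designed to combine two requirements, homogeneity and dependence. We have shown that it measures a single one, namely homogeneity conditionally on every covariate. This description gives its sharp triangle inequality and makes its normalising constant a minimax choice.

The least favourable covariate is a function of the maxima themselves and need not have a physical meaning. Corollary~\ref{cor:main}b) measures how much of the RFA-madogram is explained by physical variables, and it would be interesting to evaluate this share for circulation types in climate models. Our identity is also pairwise. For a whole region, the sum of the RFA-madograms to the medoid bounds the heterogeneity that one common covariate can reveal, but we have not determined the exact value of that maximum.

\appendix

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

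Put $X=cY_1$ and $Y=Y_2$, and drop $c$ from the notation. For an event $S$, define
\[
F_S(t)=\PP(S,X\le t),\qquad G_S(t)=\PP(S,Y\le t),\qquad e_S=G_S-F_S,\qquad m_S=G_S+F_S .
\]
A tilde denotes the mid-version of a function. Let $T_S=\widetilde G_S(X)-\widetilde F_S(Y)$, so that $T_\Omega=T$, and set
\[
B(S,R)=\EE(T_S\II_R),\qquad W(S)=B(S,S),\qquad\rho(S)=\EE(|T_S|\II_S).
\]
Clearly $|W|\le\rho$. With primes denoting an independent copy of the whole experiment,
\[
B(S,R)=\tfrac12\,\EE\bigl[\{\sgn(X-Y')+\sgn(X'-Y)\}\,\II_R\,\II_{S'}\bigr].
\]
Hence $B$ is symmetric and is additive in each argument over disjoint events. For $S=\{Z=k\}$, we have $W(S)=p_k^2\delta_k$ and $\rho(S)=2p_k^2D_k$.

For $R\subset S$, symmetry cancels the cross terms in $B(S,R)-B(S,S\setminus R)$. This gives
\begin{equation}\label{eq:linear}
W(R)-W(S\setminus R)=\EE\{T_S(\II_R-\II_{S\setminus R})\}\le\rho(S).
\end{equation}
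With $S^+=S\cap\{T_S\ge0\}$ and $S^-=S\cap\{T_S<0\}$, it follows that
\begin{equation}\label{eq:split}
\rho(S)=W(S^+)-W(S^-).
\end{equation}
To go from two classes to any number of classes, we need two lemmas.

\begin{lemma}\label{lem:order}
For every event $S$, we have $e_{S^+}\ge0\ge e_{S^-}$ everywhere.
\end{lemma}
Proof of Lemma \ref{lem:order}: Fix $t$, and let $N_+=S\cap\{Y\le t<X\}$ and $N_-=S\cap\{X\le t<Y\}$. For $R\subset S$,
\[
e_R(t)=\PP(R\cap N_+)-\PP(R\cap N_-).
\]
By monotonicity, $T_S\ge e_S(t)$ on $N_+$ and $T_S\le e_S(t)$ on $N_-$. If $e_S(t)\ge0$, then $N_+\subset S^+$, so
\[
e_{S^-}(t)=-\PP(S^-\cap N_-)\le0,\qquad e_{S^+}(t)=e_S(t)-e_{S^-}(t)\ge0 .
\]
If $e_S(t)<0$, then $N_-\subset S^-$, so
\[
e_{S^+}(t)=\PP(S^+\cap N_+)\ge0,\qquad e_{S^-}(t)=e_S(t)-e_{S^+}(t)<0 .
\]
This proves the lemma. \hfill$\square$

\begin{lemma}\label{lem:cross}
For all events $S$ and $R$,
\[
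2B(S,R)=\int\widetilde e_S\,\diff m_R+\int\widetilde e_R\,\diff m_S .
\]
\end{lemma}
Proof of Lemma \ref{lem:cross}: We have $B(S,R)=\int\widetilde G_S\,\diff F_R-\int\widetilde F_S\,\diff G_R$. Substituting $G=(m+e)/2$ and $F=(m-e)/2$ gives
\[
2B(S,R)=\int\widetilde e_S\,\diff m_R-\int\widetilde m_S\,\diff e_R .
\]
Integrate the last term by parts. There is no jump correction for mid-versions, and there is no boundary term because $e_R$ vanishes at $\pm\infty$. \hfill$\square$

\medskip
Let $(S_k)$ be a finite partition of $\Omega$, and let $R=\bigcup_kS_k^+$. The two lemmas give $B(S_k^+,S_l^+)\ge0\ge B(S_k^-,S_l^-)$ for all $k,l$. By \eqref{eq:linear} and \eqref{eq:split},
\begin{equation}\label{eq:super}
\rho(\Omega)\ge W(R)-W(\Omega\setminus R)=\sum_{k,l}\bigl\{B(S_k^+,S_l^+)-B(S_k^-,S_l^-)\bigr\}\ge\sum_k\rho(S_k).
\end{equation}
This is the last inequality of \eqref{eq:chain}.

For the other two, we parametrise P--P curves. Given finitely many laws $\nu_i$ on the line, let $\nu$ be their average and $q$ its quantile function. Put
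\begin{equation}\label{eq:param}
f_i(r)=\int_0^r\frac{\diff\nu_i}{\diff\nu}\{q(s)\}\,\diff s,\qquad0\le r\le1 .
\end{equation}
Each $f_i$ is Lipschitz and non-decreasing from $0$ to $1$, and $q$ maps the measure $\diff f_i$ to $\nu_i$. All the $f_i$ are affine on any interval where $q$ is constant. Thus $(f_i,f_j)$ traces the P--P curve of $\nu_i$ and $\nu_j$, with its jumps filled by segments. Let $f$ and $g$ correspond to $X$ and $Y$. Since $\int|g-f|\,\diff(g-f)=0$,
\begin{equation}\label{eq:area}
A=\int|g-f|\,\diff f=\int|g-f|\,\diff g .
\end{equation}

\begin{lemma}\label{lem:area}
For every joint law, $|\delta|/2\le A\le D$ and $\sup|g-f|^2\le2A$.
\end{lemma}
Proof of Lemma \ref{lem:area}: For any Borel set $O\subset(0,1)$,
\begin{equation}\label{eq:ties}
\iint_{O\times O}\sgn\{q(r)-q(s)\}\,\diff f(r)\,\diff g(s)=\iint_{O\times O}\sgn(r-s)\,\diff f(r)\,\diff g(s).
\end{equation}
Indeed, the integrands differ only on squares $I\times I$ with $q$ constant on $I$. There the measure is a multiple of Lebesgue measure, so both integrals over $(O\cap I)^2$ vanish. Taking $O=(0,1)$ gives $\delta=2\int(g-f)\,\diff f$, and hence $|\delta|\le2A$.

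If $g(r)>f(r)$, the monotonicity of $g$ gives
\[
A\ge\int_{f(r)}^{g(r)}\{g(r)-u\}\,\diff u=\tfrac12\{g(r)-f(r)\}^2 .
\]
The case $g(r)<f(r)$ is symmetric by \eqref{eq:area}.

It remains to prove $A\le D$. With $V_1=\widetilde G_\Omega(X)$ and $V_2=\widetilde F_\Omega(Y)$,
\begin{equation}\label{eq:comon}
2D=\int_0^1\{\PP(V_1\le u<V_2)+\PP(V_2\le u<V_1)\}\,\diff u\ge\int_0^1|\PP(V_1\le u)-\PP(V_2\le u)|\,\diff u .
\end{equation}
The right-hand side depends only on the margins, and equality holds for a comonotone pair. We may therefore assume that $X=q(\eta_1)$ and $Y=q(\eta_2)$, where $U$ is uniform on $(0,1)$ and $\eta_1,\eta_2$ are the almost surely unique solutions of $f(\eta_1)=g(\eta_2)=U$. These r.v.\ have laws $\diff f$ and $\diff g$.

Let $O=\{g>f\}$. Almost surely,
\[
\eta_1\in O\iff\eta_1>\eta_2\iff\eta_2\in O .
\]
Hence $W(\{\eta_1>\eta_2\})$ is the left-hand side of \eqref{eq:ties}. We have $f=g$ at the endpoints of each component $(a,b)$ of $O$, so this component has the same mass under $\diff f$ and $\diff g$. On the right of \eqref{eq:ties}, the two terms involving a given pair of distinct components therefore cancel. A single component contributes
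\[
\int_a^b\{2g-g(a)-g(b)\}\,\diff f=2\int_a^b(g-f)\,\diff f .
\]
Writing $(x)_+=\max(x,0)$, we get $W(\{\eta_1>\eta_2\})=2\int(g-f)_+\diff f$. Likewise, $W(\{\eta_1<\eta_2\})=-2\int(f-g)_+\diff f$. Now apply \eqref{eq:super} to the partition given by the sign of $\eta_1-\eta_2$. Since $|W|\le\rho$, we obtain $2D\ge2A$. \hfill$\square$

\medskip\noindent\textbf{Parts a) and b) of the theorem.}
Lemma~\ref{lem:area}, applied within each class, completes the proof of \eqref{eq:chain}. Lemma~\ref{lem:order} with $S=\Omega$ gives the two stochastic orders. For $Z=\II(T\ge0)$, Eq.~\eqref{eq:split} gives $2D\le\sum_kp_k^2|\delta_k|$, so all terms of \eqref{eq:chain} are equal.

\medskip\noindent\textbf{Part c) of the theorem.}
With a positive density, $T$ is a strictly increasing function of $X$ for fixed $Y$, so $\PP(T=0)=0$. Also, $T>0$ when $X$ is large and $Y$ is small, and $T<0$ in the opposite case. In the proof of Lemma~\ref{lem:order} with $S=\Omega$ and $t>0$, the events $\Omega^+\cap N_+$ and $\Omega^-\cap N_-$ therefore have positive probability. It follows that $e_{\Omega^+}>0>e_{\Omega^-}$ on $(0,\infty)$.

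Let $Z$ be a maximiser, with classes $S_k$. Both inequalities in \eqref{eq:super} are then equalities. The first gives $\bigcup_kS_k^+=\Omega^+$ almost surely. The second gives $B(S_k^+,S_l^+)=0$ for $k\ne l$.

The functions $e_k=e_{S_k^+}$ are continuous and non-negative, and their sum is $e_{\Omega^+}$. The open sets $O_k=\{e_k>0\}$ thus cover $(0,\infty)$. For $k\neq l$, Lemma~\ref{lem:cross} shows that $\diff m_{S_k^+}$ puts no mass on $O_l$, so $e_k$ is locally constant on $O_l$. Any zero of $e_k$ in $(0,\infty)$ lies in some $O_l$ with $l\ne k$, and $e_k$ then vanishes near it. Each $O_k$ is consequently both open and closed in $(0,\infty)$. Hence $O_l=(0,\infty)$ for some $l$, and $S_k^+$ is null for all $k\ne l$.

This shows that $\Omega^+$ lies in a single class. The same argument applies to $\Omega^-$. If these two classes coincided, $Z$ would be constant and we would have $A=D$. This is impossible, because a positive density makes \eqref{eq:comon} strict, while its right-hand side is at least $2A$. \hfill$\square$

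\medskip\noindent\textbf{The corollary.}
Part a) follows from \eqref{eq:chain} and the bound $\sup|g-f|^2\le2A$ within each class. For part b), Eq.~\eqref{eq:linear} gives
\[
p_1^2\delta_1-p_0^2\delta_0=\EE\{(2Z-1)\,\EE(T\mid\mathcal G)\},
\]
which is largest for the stated $Z$. For part c), the triangle inequality in $L^1$ and \eqref{eq:area} give $|D-d|\le A$, as in \citet[Appendix A]{legall}. Since $A\le D$, we also have $d+A\le D+2A\le3D$. \hfill$\square$

\section{Proof of Proposition \ref{prop:gev}}

\textbf{Part a).} Let $F$ and $G$ be the cdfs of $X=cY_1$ and $Y=Y_2$, and let $M=(F+G)/2$. The sum of $G(X)-F(Y)$ and $F(X)-G(Y)$ is $2\{M(X)-M(Y)\}$. Therefore
\begin{align*}
D(c)+d\ge\EE|M(X)-M(Y)|&=\int\{F+G-2C(F,G)\}\,\diff M\\
&\ge\int_0^1\{2u-2C(u,u)\}\,\diff u=2d ,
\end{align*}
where the second line uses \eqref{eq:schur}. Under the strict condition, $D(c)=d$ forces $F=G$ almost everywhere for $\diff M$. Then $A(c)=0$, so $F=G$. The converse is immediate.

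If the Pickands function is minimal at $1/2$, then $\ell(x,y)\ge\theta(x+y)/2$ with $\theta=\ell(1,1)$. For $u\ne v$, this gives
\[
C(u,v)\le(uv)^{\theta/2}<\Bigl(\frac{u+v}2\Bigr)^{\theta}=C\Bigl(\frac{u+v}2,\frac{u+v}2\Bigr).
\]

\noindent\textbf{Part b).} Put $z=(c/\lambda)^{1/\xi}$ and $U_i=F_i(Y_i)$. Then $T=U_1^{1/z}-U_2^z$. The means of these two powers add up to $1$, and their maximum has cdf $u^{\theta_c}$ with $\theta_c=\ell(z,1/z)$. As in \citet[Appendix D]{legall}, we obtain
\[
D(c)=\frac{\theta_c}{1+\theta_c}-\frac12 .
\]
We must therefore minimise $\theta_c$. A minimiser exists because $\theta_c$ is continuous and at least $\max(z,1/z)$.

If the Pickands function is minimal at $1/2$, part a) shows that $c^*=\lambda$. Otherwise, by convexity, it decreases at a non-zero linear rate on one side of $1/2$. Now
\[
\theta_c=(z+1/z)\,\ell(1-w,w),\qquad w=1/(1+z^2),
\]
and $z+1/z=2+O\{(z-1)^2\}$. Hence $z=1$ is not a minimiser.

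For the bounds, put $r=z^{-2}$, so that $\theta_c=\ell(1,r)/\sqrt r$. If $r<1/2$, then
\[
\ell(1,1/2)\le\ell(1,r)+\tfrac12-r\le(\tfrac32-r)\,\ell(1,r).
\]
The function $(3/2-r)\sqrt{2r}$ increases strictly on $(0,1/2]$ and equals $1$ at $1/2$. The value of $\theta_c$ at $1/2$ is thus strictly smaller than its value at $r$. Every minimiser therefore has $r\ge1/2$, that is, $c^*/\lambda\le2^{\xi/2}$.

For the Marshall--Olkin model $\ell(x,y)=\max(x,x/2+y)$, we have $\theta_c=\max(1,1/2+r)/\sqrt r$, whose only minimiser is $r=1/2$. The upper bound is thus attained. Exchanging the sites gives the lower bound and its attainment. \hfill$\square$

\section{Proof of Theorem \ref{thm:metric}}

\begin{lemma}\label{lem:three}
Let $A^{ij}$ be the P--P area between laws $\nu_i$ and $\nu_j$. If $\nu_1$ and $\nu_3$ are stochastically ordered, then $\sqrt{A^{13}}\le\sqrt{A^{12}}+\sqrt{A^{23}}$ for every $\nu_2$.
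\end{lemma}
Proof of Lemma \ref{lem:three}: Use the parametrisation \eqref{eq:param}. By symmetry, assume $f_1\le f_3$. Replace $f_2$ by the pointwise median of $f_1,f_2,f_3$, which is again Lipschitz and non-decreasing from $0$ to $1$. This increases neither $\int|f_2-f_1|\,\diff f_1$ nor $\int|f_3-f_2|\,\diff f_3$. We may thus assume that $x=f_2-f_1$ and $y=f_3-f_2$ are non-negative. Both vanish at $0$ and $1$. By \eqref{eq:area} and an integration by parts,
\[
A^{12}=\int x\,\diff f_2,\qquad A^{23}=\int y\,\diff f_2,\qquad A^{13}=\int(x+y)(\diff f_2-\diff x)=A^{12}+A^{23}+\int x\,\diff y .
\]
For $\kappa>0$, the continuously differentiable function $\Phi(x,y)=\{y^2-(\kappa x-y)_+^2\}/(2\kappa)$ satisfies
\[
x\,\diff y=\diff\Phi+(\kappa x-y)_+\,\diff x-\kappa^{-1}(y-\kappa x)_+\,\diff y .
\]
The term $\diff\Phi$ integrates to zero. Since $\diff x\le\diff f_2$ and $-\diff y\le\diff f_2$, we obtain
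\[
\int x\,\diff y\le\kappa A^{12}+\kappa^{-1}A^{23}.
\]
The infimum over $\kappa$ of the right-hand side is $2\sqrt{A^{12}A^{23}}$. \hfill$\square$

\medskip\noindent\textbf{Part a).}
Replacing $Y_1$ and $Y_2$ by $cc'Y_1$ and $c'Y_2$, we may assume $c=c'=1$. Let $Z$ be the covariate of Theorem~\ref{thm:main}b) for the pair $(Y_1,Y_3)$. Within each class the laws of $Y_1$ and $Y_3$ are stochastically ordered, so Lemma~\ref{lem:three} applies. By Minkowski's inequality,
\[
\sqrt{D(1,Y_1,Y_3)}=\Bigl(\sum_kp_k^2A_k^{13}\Bigr)^{1/2}\le\Bigl(\sum_kp_k^2A_k^{12}\Bigr)^{1/2}+\Bigl(\sum_kp_k^2A_k^{23}\Bigr)^{1/2}.
\]
By Theorem~\ref{thm:main}a), the last two sums are at most $D(1,Y_1,Y_2)$ and $D(1,Y_2,Y_3)$. This proves \eqref{eq:triangle}. Taking infima over $c$ and $c'$ gives the triangle inequality for $\sqrt{D^*}$. Symmetry follows from $D(c,Y_1,Y_2)=D(1/c,Y_2,Y_1)$.

If $Y_2=cY_1$ almost surely, then $T=0$. Conversely, suppose that $D(c_j)\to0$. We have $D(c)\ge|\delta(c)|/2$, and $|\delta(c)|\to1$ as $c\to0$ or $c\to\infty$. Along a subsequence, therefore, $c_j\to c\in(0,\infty)$. On the event $\{Y_2<t<c_jY_1\}$ the Mann--Whitney effect is $1$, so \eqref{eq:chain} gives
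\[
\PP(Y_2<t<c_jY_1)^2\le2D(c_j).
\]
By Fatou's lemma, $\PP(Y_2<t<cY_1)=0$. In the same way, $\PP(cY_1<t<Y_2)=0$. Letting $t$ range over the rationals shows that $Y_2=cY_1$ almost surely.

\medskip\noindent\textbf{Part b).}
The construction was suggested by the compression waves that \citet{michor} used to shorten paths of diffeomorphisms. Let $U$ be uniform on $(0,1)$, and put
\[
\log Y(t)=U-3\,\II(U\le t).
\]
The cdf $H_t$ of $\log Y(t)$ equals $t$ on $[t-3,t]$ and $1$ on $[1,\infty)$. For $s<t$ and $c=1$, the pair $(Y(s),Y(t))$ has $T=(t-s)\,\II(s<U\le t)$. Hence $D(1)=(t-s)^2/2$.

For any $c$, put $\gamma=\log c$ and compare $H_s(x)$ with $H_t(x+\gamma)$. If the intervals $[s-3,s]$ and $[t-3-\gamma,t-\gamma]$ meet, the two functions differ by $t-s$ at a common point. Otherwise their right endpoints are more than $3$ apart. At the larger one, one function equals $1$ and the other is at most $1/2$. In both cases they differ somewhere by at least $t-s$. Eq.~\eqref{eq:kolm} with a constant covariate then gives $D(c)\ge(t-s)^2/2$.

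The values $t=0,1/4,1/2$ exclude every $\beta>1/2$. For $\beta\le1/2$, the triangle inequality follows from part a) and the subadditivity of $x\mapsto x^{2\beta}$.

\medskip\noindent\textbf{Part c).}
Choose $N=3m$ distinct numbers $\tau_i$, with $m$ of them within $1/10$ of each of $0$, $2/3$ and $4/3$. The $2N$ numbers $\tau_i$ and $\tau_i+1$ are distinct. Let $\varepsilon>0$ be less than half of their smallest gap. Let $J$ be independent of $U$ and take the values $0,1,2$ with probabilities $1/2,1/4,1/4$. Define
\[
\log Y_i=\varepsilon U-10\,\II(J=0)+\tau_i\,\II(J=1)+(\tau_i+1)\,\II(J=2).
\]
Fix $i\ne j$. If $|\log c|>\varepsilon$, the Mann--Whitney effect on $\{J=0\}$ is $\pm1$, so $D(c)\ge1/8$ by \eqref{eq:chain}. If $|\log c|\le\varepsilon$, rescaling does not change the order of the four intervals that carry the two r.v.\ on $\{J\ne0\}$. On this event, $|T|=1/4$ when $|\tau_i-\tau_j|<1$, and $|T|=1/2$ when $|\tau_i-\tau_j|>1$. On $\{J=0\}$, we have $T=0$ for $c=1$.

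It follows that $D^*(Y_i,Y_j)=1/8$ between the first and third groups, and $D^*(Y_i,Y_j)=1/16$ for all other pairs of distinct sites. Give the weights $1$, $-2$ and $1$ to the members of the three groups. Then
\[
\sum_{i,j}w_iw_j\,\varphi\{D^*(Y_i,Y_j)\}=2m^2\{\varphi(1/8)-\varphi(1/16)\}-6m\,\varphi(1/16),
\]
which is positive for large $m$. \hfill$\square$

\end{document}
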